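# A TELESCOPING PROOF OF GLOBAL CONVERGENCE FOR THE RANDOMLY PERTURBED VARIABLE METRIC METHOD WITH ELITIST SELECTION

Claude

*Autonomous unpublished manuscript*

El Mouatasim, Ellaia and Souza de Cursi showed that variable metric descent, with independent Gaussian perturbations of size $\sqrt{a/\ln(k+d)}$ and retention of the best point found, converges in value to the global minimum almost surely when $a$ is large. The objective is bounded below, and its sublevel sets above the minimum are bounded and have positive measure. We prove this theorem in a few lines by adding up the expected decreases of the objective. The proof uses no hitting probability, infinite product or Borel–Cantelli lemma. It also yields their criterion for non-Gaussian perturbations, and a threshold for $a$ whose constant cannot be lowered in general.

**Keywords:** nonconvex optimization, random perturbation, variable metric method, elitist selection, expected decrease

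## 1. Introduction

A descent method applied to a nonconvex problem

$$\min_{x\in S} f(x),\qquad S\subset\mathbb R^n, \tag{1}$$

may stop at a local minimum. A standard remedy is to perturb each new point at random and to keep the result if it is an improvement. Following Pogu and Souza de Cursi (1994), who treated the gradient method, El Mouatasim *et al.* (2006) studied perturbations of a nonsmooth variable metric method. Their main result, Theorem 1, concerns Gaussian vectors scaled by

$$\xi_k=\sqrt{\frac{a}{\ln(k+d)}},\qquad a>0,\quad d>0. \tag{2}$$

It states that, under the assumptions recalled below and for $a$ large enough, the objective values tend to the global minimum almost surely.

The usual proof of such a result has three stages:

1. Fix a level above the minimum, and bound from below the conditional probability of crossing it at iteration $k$.
2. Deduce that the level is crossed almost surely, by an infinite product or a lemma of Borel–Cantelli type.
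3. Let the level decrease to the minimum along a sequence.

The shortest version known to us is that of Solis and Wets (1981); see also (Rudolph, 1996; Noonan and Zhigljavsky, 2022, Section 2.2). In (El Mouatasim *et al.*, 2006), the first stage is a lemma proved in four steps, and the second is a lemma quoted from earlier work.

In this note, these stages are replaced by one observation: the total decrease of the objective is bounded. Computing its expectation shows that, almost surely, the limit value is at most $f(y)$ for almost every $y$ at which the sampling densities have an infinite sum. For the scaling (2) with $a$ large, that sum dominates a tail of the harmonic series on the whole initial sublevel set, and the theorem follows.

The ingredients are classical. Summing decreases is the standard way of proving stationarity for descent methods (Zoutendijk, 1970). Supermartingale and Lyapunov arguments for random search appear in (Rudolph, 1994; Ombach and Tarłowski, 2012), and expected decrease estimates for elitist methods in (Glasmachers, 2017). Detecting an essential extremum through the integral of a positive part is an idea used by Phu and Hoffmann (1996). Our contribution is to combine these ideas into one inequality, Lemma 1, which we have not seen applied to this theorem.

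Sections 2, 3 and 4.1 describe the setting, and Section 4.2 contains the whole proof. Sections 4.3 and 5 are complements, on small values of $a$ and on the role of the hypotheses.

## 2. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{meas}$ for Lebesgue measure, $\mathbb E$ for expectation, and $t^+=\max\{t,0\}$. The feasible set $S$ is a closed box, possibly unbounded or equal to $\mathbb R^n$. The function $f:S\to\mathbb R$ is Borel measurable and is extended by $+\infty$ outside $S$. Put $S_\alpha=\{x\in S\mid f(x)\le\alpha\}$. We assume throughout that

$$l^*=\inf_S f>-\infty, \tag{3}$$

$$S_\alpha \text{ is bounded and } \operatorname{meas}(S_\alpha)>0\quad\text{for every }\alpha>l^*. \tag{4}$$

These conditions follow from Assumptions (12)–(15) of El Mouatasim *et al.* (2006). Their requirements that $f$ be locally Lipschitz and nonconstant will not be needed.

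The starting point $x_0\in S$ is fixed, and $\gamma=f(x_0)$.

## 3. Variable Metric Descent

From the current iterate $X_k$, with $X_0=x_0$, the unperturbed method produces the point

$$T_k=X_k+\Omega_kD_k,\qquad \|D_k\|\le M,\quad 0\le\Omega_k\le\overline\omega, \tag{5}$$

where $M$ and $\overline\omega$ are constants. In a variable metric method, $-D_k$ is obtained by applying a matrix built from earlier iterations to a generalized gradient of $f$. This construction plays no part below, and any measurable rule satisfying (5) is allowed.

The *optimal step* minimizes $f(X_k+\omega D_k)$ over $0\le\omega\le\overline\omega$. It gives

$$f(T_k)\le f(X_k). \tag{6}$$

The main theorem does not require this choice.

## 4. Random Perturbation of the Descent

### 4.1. General Properties of the Iterations

At iteration $k$, a new perturbation $P_k$ is drawn. We assume that

$$P_k\text{ has a density }p_k\text{ and is independent of }(X_k,T_k), \tag{7}$$

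and that the next iterate is a random vector satisfying

$$f(X_{k+1})\le\min\{f(X_k),\,f(T_k+P_k)\}. \tag{8}$$

The algorithm of El Mouatasim *et al.* (2006, Eqn. (34)) uses the *elitist rule*, which selects the best point among $X_k$, $T_k$ and one or more perturbed copies of $T_k$. It satisfies (8), with $P_k$ the first perturbation drawn at iteration $k$.

Let $U_k=f(X_k)$. By (3) and (8), this sequence decreases to a limit $U$, and

$$l^*\le U\le U_k\le\gamma. \tag{9}$$

In particular, every $X_k$ lies in the bounded set $S_\gamma$. We may therefore fix a constant $R$ such that

$$\|y-T_k\|\le R\qquad\text{for all }y\in S_\gamma,\ k\ge0. \tag{10}$$

For instance, $R=\operatorname{diam}S_\gamma+M\overline\omega$ is admissible, and so is the constant $\beta(\gamma,\overline\omega)$ of the original paper. Under (6), we may take $R=\operatorname{diam}S_\gamma$ and drop the bound on $D_k$.

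**Remark 1.** The original paper first writes the iteration as $X_{k+1}=T_k+P_k$, and its proof uses the feasibility of the iterates and the monotonicity of $U_k$ (Eqns. (9), (27) and (28) there). Together these imply (8), so (8) is no additional restriction. Its notation $Z_k=Z$ for the Gaussian vectors is understood as equality in law, with a new draw at each iteration. Section 5 shows that the theorem fails without selection, and also if a single draw is reused.

### 4.2. Convergence to a Global Minimum

Consider the sum of the sampling densities along a run,

$$H(y)=\sum_{k=0}^{\infty}p_k(y-T_k)\in[0,+\infty].$$

All integrands below are nonnegative, so sums and integrals may be interchanged.

**Lemma 1.** *Under (3), (7) and (8),*

$$\mathbb E\int_S\big(U-f(y)\big)^+H(y)\,\mathrm dy\le\gamma-l^*. \tag{11}$$

*Proof.* By (8), $\big(U_k-f(T_k+P_k)\big)^+\le U_k-U_{k+1}$. Take expectations, integrating first over $P_k$ by means of (7):

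$$\mathbb E\int_S\big(U_k-f(y)\big)^+p_k(y-T_k)\,\mathrm dy\le\mathbb EU_k-\mathbb EU_{k+1}.$$

On the left, replace $U_k$ by $U\le U_k$, and then sum over $k$. The right-hand sides telescope to at most $\gamma-l^*$. ■

**Proposition 1.** *Assume (3), (4), (7) and (8). If, almost surely, $H=+\infty$ on $S_\gamma$, then $U=l^*$ almost surely.*

*Proof.* Consider a run with $H=+\infty$ on $S_\gamma$ and $U>l^*$, and take $\alpha\in(l^*,U)$. The integrand in (11) equals $+\infty$ on $S_\alpha\subset S_\gamma$, which has positive measure, so the integral is infinite. By Lemma 1, such runs have probability zero. ■

In the next statement, $\xi_k$ is given by (2). When $d\le1$, that formula does not define $\xi_0$, and any positive value may be used.

**Theorem 1.** *Assume (3)–(5), (7) and (8), and let $R$ satisfy (10). Let $P_k=\xi_kZ_k$, where $Z_k$ has the law $N(0,\sigma^2\mathrm{Id})$, $\sigma>0$. If $a\ge R^2/(2\sigma^2)$, then $U=l^*$ almost surely.*

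*Proof.* Put $r=\sigma\sqrt{2a}$. For all large $k$ we have $2\pi\sigma^2\xi_k^2\le1$, and hence

$$p_k(z)=\frac{(k+d)^{-\|z\|^2/r^2}}{(2\pi\sigma^2\xi_k^2)^{n/2}}\ge\frac1{k+d}\qquad\text{whenever }\|z\|\le r. \tag{12}$$

Since $R\le r$, (10) and (12) give $H=+\infty$ on $S_\gamma$. Proposition 1 applies. ■

**Remark 2.** The general criterion of El Mouatasim *et al.* (2006, Proposition 1) follows in the same way. There, $P_k=\xi_kZ_k$ for a positive nonincreasing sequence $\{\xi_k\}$. The density of $Z_k$ is at least $g_k(\|z\|)$, where $g_k$ is positive and decreasing, and $\sum_kg_k(R/\xi_k)=+\infty$ with $R=\beta(\gamma,\overline\omega)$. Then

$$H(y)\ge\xi_0^{-n}\sum_{k=0}^\infty g_k(R/\xi_k)=+\infty\qquad\text{for all }y\in S_\gamma,$$

and Proposition 1 gives $U=l^*$ almost surely.

### 4.3. Practical Meaning of the Parameter $a$

In practice $R$ may be unknown. However, (11) and (12) hold for every $a>0$, and they describe what the method achieves below the threshold. The result involves points that are optimal within a prescribed radius, a notion studied for another algorithm by Chen *et al.* (2019).

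**Theorem 2.** *In the setting of Theorem 1, let $a>0$ be arbitrary and put $r=\sigma\sqrt{2a}$. Suppose that $f$ is continuous on $S$, and that the optimal step and the elitist rule are used. Then, almost surely, $\{T_k\}$ has a cluster point $\bar x\in S$ such that*

$$U=f(\bar x)=\min\{f(y)\mid y\in S,\ \|y-\bar x\|\le r\}.$$

*Proof.* Fix a run for which the integral in (11) is finite. We have $U_{k+1}\le f(T_k)\le U_k$, so $f(T_k)\to U$ and every $T_k$ lies in the compact set $S_\gamma$.

Call an open set $V$ *light* if $\sum_{k:\,T_k\in V}1/(k+d)<+\infty$. The light sets do not cover $S_\gamma$: otherwise finitely many would, and the harmonic series would converge. Choose $\bar x\in S_\gamma$ lying in no light set. It is a cluster point of $\{T_k\}$, so $f(\bar x)=U$.

Let $B$ be the open ball with centre $\bar x$ and radius $r$. For $y\in B$, the open ball with centre $y$ and radius $r$ contains $\bar x$ and is therefore not light. By (12), $H(y)=+\infty$. Since the integral is finite, $f\ge U$ almost everywhere on $S\cap B$.

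Finally, $S$ is a box of positive measure containing $\bar x$, so $S\cap\overline B$ is the closure of the open set $(\operatorname{int}S)\cap B$. By continuity, $f\ge U$ on all of $S\cap\overline B$. ■

## 5. Examples

In both examples $n=1$, the step is optimal, and there is one perturbation $P_k=\xi_kZ_k$ per iteration, with $\xi_k$ as in Theorem 1. The $Z_k$ are independent $N(0,\sigma^2)$ variables unless stated otherwise, and $r=\sigma\sqrt{2a}$.

**Example 1.** (Selection is needed.) Let $S=\mathbb R$, $f(x)=|x|$ and $X_{k+1}=T_k+P_k$. By (6), $|P_k|\le U_{k+1}+U_k$. By (12), the independent events $\{r/2\le P_k\le r\}$ have probabilities with an infinite sum. The second Borel–Cantelli lemma shows that infinitely many of them occur almost surely. Thus, for every $a>0$, the sequence $U_k$ almost surely fails to converge to $l^*=0$.

**Example 2.** (The constant in Theorem 1 is sharp.) Suppose that $a<1/(2\sigma^2)$ and $M\overline\omega<1$, and choose $b$ with $\max\{r,M\overline\omega\}<b<1$. Apply the elitist rule to

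$$S=[0,1],\qquad f(x)=\min\{x,\,b-x\},\qquad x_0=0.$$

Here $l^*=b-1<0$ and $S_\gamma=\{0\}\cup[b,1]$, so $R=1$ is admissible. If $X_k=0$, then $T_k=0$, and $X_{k+1}=0$ unless $P_k\ge b$. For $k\ge1$, the Gaussian tail bound gives

$$\mathbb P(P_k\ge b)\le e^{-b^2/(2\sigma^2\xi_k^2)}=(k+d)^{-b^2/r^2}.$$

The events $\{P_k\ge b\}$ are independent, and their probabilities are summable and less than one. With positive probability none of them occurs, and then $U=0>l^*$. Hence $R^2/(2\sigma^2)$ cannot be replaced by a smaller multiple of $R^2/\sigma^2$.

If a single draw $Z$ were reused at every iteration in this problem, the method would remain at $0$ on the event $\{Z<0\}$, however large $a$ is.

## 6. Concluding Remarks

The convergence theorem of El Mouatasim *et al.* (2006) follows from the telescoping inequality (11) and the Gaussian estimate (12). An estimate of the latter kind is also needed in the earlier proofs. What disappears is the passage from densities to conditional hitting probabilities, and from those to almost sure convergence level by level. The only tools used in Section 4.2 are Tonelli's theorem and the divergence of the harmonic series.

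Inequality (11) also requires no lower bound that is uniform over past histories, since $H$ is evaluated along the actual run. This is why the same inequality gives Theorem 2, where the ball in question depends on the run.

## References

Chen Y., Sun Y. and Yin W. (2019): *Run-and-Inspect Method for nonconvex optimization and global optimality bounds for R-local minimizers*. — Math. Program., Vol. 176, pp. 39–67.

El Mouatasim A., Ellaia R. and Souza de Cursi J.E. (2006): *Random perturbation of the variable metric method for unconstrained nonsmooth nonconvex optimization*. — Int. J. Appl. Math. Comput. Sci., Vol. 16, No. 4, pp. 463–474.

Glasmachers T. (2017): *Global convergence of the (1+1) evolution strategy*. — arXiv:1706.02887.

Noonan J. and Zhigljavsky A. (2022): *Improving exploration strategies in large dimensions and rate of convergence of global random search algorithms*. — arXiv:2208.11542.

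Ombach J. and Tarłowski D. (2012): *Nonautonomous stochastic search in global optimization*. — J. Nonlinear Sci., Vol. 22, No. 2, pp. 169–185.

Phu H.X. and Hoffmann A. (1996): *Essential supremum and supremum of summable functions*. — Numer. Funct. Anal. Optim., Vol. 17, Nos. 1–2.

Pogu M. and Souza de Cursi J.E. (1994): *Global optimization by random perturbation of the gradient method with a fixed parameter*. — J. Glob. Optim., Vol. 5, No. 2, pp. 159–180.

Rudolph G. (1994): *Convergence of non-elitist strategies*. — Proc. 1st IEEE Conf. Evolutionary Computation, pp. 63–66.

Rudolph G. (1996): *Convergence of evolutionary algorithms in general search spaces*. — Proc. 3rd IEEE Conf. Evolutionary Computation, pp. 50–54.

Solis F.J. and Wets R.J.-B. (1981): *Minimization by random search techniques*. — Math. Oper. Res., Vol. 6, No. 1, pp. 19–30.

Zoutendijk G. (1970): *Nonlinear programming, computational methods*, In: Integer and Nonlinear Programming (J. Abadie, Ed.). — Amsterdam: North-Holland, pp. 37–86.
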